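# Safe Control without Learning: The Optimal Gain of a Universal Safety Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent methods keep an unknown control-affine system safe, given only a control barrier function with margin $\epsilon$, by learning the dynamics on the fly. We ask whether one fixed state feedback could do the same without any data. It can, and we determine the price. For Matérn-$\nu$ dynamics with $n$ states and inputs in an $m$-dimensional ball, the least Lipschitz constant of such a feedback is polynomial in $1/\epsilon$ if $m=1$ or $n=m=2$. It is $\exp\Theta(\log^2(1/\epsilon))$ if $n=2$ and $m\ge3$, and $\exp\Theta(\epsilon^{-2(n-2)/(2\nu+n-1)})$ if $n\ge3$ and $m\ge2$. The exponent $n-2$ is the dimension of a cut through the boundary of the safe set. If the feedback may also read a clock, an explicit periodic law is safe with polynomial gain in every dimension.

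## 1. Introduction

A control barrier function (CBF) certifies that a safe input exists at every state (Ames et al., 2017). Finding that input normally requires a model. Without one, the controller does not even know in which direction its inputs move the system.

Capone et al. (2025) address this case by exploration. They assume a known CBF with margin $\epsilon$ and dynamics of bounded norm in a reproducing kernel Hilbert space (RKHS). Their controller measures the dynamics whenever its safety filter is infeasible. After finitely many measurements it settles on a static feedback, and it is safe with high probability.

This raises a question about the role of the data. *Could the static feedback have been fixed in advance, the same for all admissible systems? If so, how sensitive to the state must it be?* The usual robust filter cannot provide such a feedback, because no input satisfies the barrier condition for all these systems at once. However, different systems need not be stopped at the same place. We obtain three results.

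1. We construct a single Lipschitz state feedback that keeps every admissible system safe. It equals the nominal controller outside a boundary layer of width $O(\epsilon)$.
2. We determine the logarithm of the least possible gain up to a constant factor, for all $n\ge2$ and $m\ge1$. The lower bounds apply to every Lipschitz static feedback and use no noise or disturbances.
3. We give an explicit time-periodic feedback with polynomial gain. A clock can therefore replace the data at moderate cost.

Section 2 fixes the setting and Section 3 states the results. Sections 4 and 5 cover limitations and earlier work, and Section 6 concludes. All proofs are in the appendices.

## 2. Background and Problem Setting

The system is
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U=\{u\in\mathbb R^m:|u|\le1\},\tag{1}$$
where $n\ge2$ and $f,g$ are unknown. A Lipschitz nominal controller $\pi_{\rm nom}$ with values in $\mathcal U$ is given.

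### 2.1. Control Barrier Functions with a Margin

**Assumption 2.1.** The function $h\in C^\infty(\mathbb R^n)$ is known and has $0$ as a regular value. The safe set $\mathcal C=\{h\ge0\}$ is nonempty and compact.

Write $\Sigma=\partial\mathcal C$ and $d=n-1$. Along (1), the derivative of $h$ is
$$\dot h(x,u)=a(x)+b(x)^\top u,\qquad a=\nabla h^\top f,\quad b=g^\top\nabla h .$$
Fix a continuous, strictly increasing $\alpha$ with $\alpha(0)=0$ and $\alpha(s)\asymp s$ near $0$.

**Assumption 2.2 (Margin).** For all $x\in\mathcal C$,
$$\max_{u\in\mathcal U}\dot h(x,u)=a(x)+|b(x)|\ge-\alpha(h(x))+\epsilon .$$

This is the robust feasibility condition of Capone et al. (2025). We impose it only on $\mathcal C$, since the dynamics outside $\mathcal C$ do not affect safety.

### 2.2. Reproducing Kernel Hilbert Spaces

Let $\|\cdot\|$ be the RKHS norm of a Matérn kernel with smoothness $\nu>1$. It is equivalent to the norm of the Sobolev space $H^{\nu+n/2}(\mathbb R^n)$ (Wendland, 2005).

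**Assumption 2.3.** For a known $B>0$ and every $i$, we have $\|f_i\|^2+\sum_j\|g_{ij}\|^2\le B^2$.

The left side is the squared norm for the composite kernel of Capone et al. Let $\mathcal F_\epsilon$ be the set of systems satisfying Assumptions 2.2 and 2.3. Since $\nu>1$, one constant $L\ge1$ bounds $|\dot x|$, $|\dot h|$, $|b|$ and the Lipschitz constants in $x$ of $\dot h$ and $b$, on $\mathcal C\times\mathcal U$ and for all these systems.

### 2.3. Universal Feedback

We use the same initial states as Capone et al., namely those with $h(x(0))\ge r:=\alpha^{-1}(\epsilon)$. Note that $r\asymp\epsilon$.

**Definition 2.4.** A Lipschitz feedback $\pi:\mathcal C\to\mathcal U$ is *universal* if, for every system in $\mathcal F_\epsilon$, every closed-loop trajectory with $h(x(0))\ge r$ stays in $\mathcal C$ forever. Its *gain* is its Lipschitz constant. The infimum of the gains of universal feedbacks is $G(\epsilon)$.

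Feedbacks are tacitly extended to Lipschitz maps $\mathbb R^n\to\mathcal U$. We use the same terms for a time-varying law $\pi(t,x)$, whose gain is its Lipschitz constant in $x$. The quantity $G(\epsilon)$ always refers to static laws.

Throughout, $\epsilon$ is sufficiently small. The constants $c,C>0$ and those hidden in $O(\cdot)$ and $\asymp$ may depend on all problem data except $\epsilon$. We write $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$.

## 3. Safe Control Through Layered Feedback

Our feedbacks arrange candidate inputs in thin layers near $\Sigma$. A state moving toward $\Sigma$ passes through the layers until it meets one whose input increases $h$. It cannot cross that layer. The system thus selects its own safe input.

The difficulty is that the state also moves along the boundary. The layer holding it may then stop working, and the state drops further. Repeated drops can use up any finite number of layers.

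A clock resolves this, because the layers can move inward and recover the lost height. Let $\kappa:\mathbb R\to\mathcal U$ be a $1$-periodic curve through a $\sqrt{\epsilon/(4L)}$-net of the unit sphere, constructed in Appendix A.

**Algorithm 1: Safety filter with moving layers**

1. Set $r_1=\min\{r/2,\alpha^{-1}(\epsilon/8)\}$, $\ \tau=\min\{r_1/(4L),\epsilon/(4L^2)\}$ and $v=\epsilon/4$.
2. At time $t$ and state $x$, set $\lambda=\operatorname{clip}(h(x)/r_1-1)$ and apply
$$\pi(t,x)=(1-\lambda)\,\kappa\!\left(\frac{h(x)-vt}{v\tau}\right)+\lambda\,\pi_{\rm nom}(x).$$

**Theorem 3.1.** Algorithm 1 is universal. It has period $\tau\asymp\epsilon$ and gain $O(\epsilon^{-2}+\epsilon^{-1-m/2})$, and it equals $\pi_{\rm nom}$ on $\{h\ge r\}$.

Our main result describes what happens without the clock.

**Theorem 3.2.** Universal static feedbacks exist, and as $\epsilon\to0$,
$$\log G(\epsilon)\asymp\begin{cases}\log(1/\epsilon)&\text{if } m=1\text{ or }n=m=2,\\[2pt] \log^2(1/\epsilon)&\text{if } n=2,\ m\ge3,\\[2pt] \epsilon^{-\frac{2(n-2)}{2\nu+n-1}}&\text{if } n\ge3,\ m\ge2.\end{cases}$$
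The upper bounds are attained by feedbacks that equal $\pi_{\rm nom}$ on $\{h\ge r\}$.

Appendix A proves Theorem 3.1. Appendices B and C prove the upper and lower bounds of Theorem 3.2.

The third rate has the following interpretation. A static feedback must contain, for each system, an entire surface of suitable inputs that separates $\Sigma$ from the interior. At accuracy $\epsilon$, the dynamics on $\Sigma$ behave like $K^{n-1}$ independent cells, where $K=\epsilon^{-2/(2\nu+n-1)}$. Giving each distinguishable system its own layer would cost $\exp\Theta(K^{n-1})$.

Surfaces can share pieces, however. Once the dynamics are specified along a cut through $\Sigma$, the two sides can be handled independently. A cut has about $K^{n-2}$ cells, which gives the upper bound. Conversely, two surfaces can cross only where their systems accept a common input. We show that this forces the feedback to enumerate the dynamics along a cut.

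## 4. Discussion and Limitations

For a known system, the feedback $b/\max\{|b|,\epsilon/4\}$ is safe and has gain $O(1/\epsilon)$. Theorem 3.2 therefore measures what a model is worth to a static controller. It saves at most a polynomial factor with one input, and an exponential factor with at least three states and two inputs. By their dimensions, the cruise control and quadrotor examples of Capone et al. lie on opposite sides of this divide.

Our results concern continuous-time feedback with an exactly known state. We have not simulated the controllers or optimized the constants. Learning also has benefits that the gain does not capture. For example, Algorithm 1 never stops exciting the actuators inside the boundary layer.

Theorem 3.1 uses Assumption 2.3 only through $L$, so it covers any class with uniform bounds and Lipschitz constants. The superpolynomial lower bounds use the roundness of $\mathcal U$, and we do not claim them for polytopes. The system that defeats a low-gain feedback depends on that feedback, so the case of a randomly drawn static feedback remains open.

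## 5. Related Work

### 5.1. Safety with Unknown Dynamics

The closest work is Capone et al. (2025), whose setting we adopt. Lederer et al. (2024) restore feasibility through event-triggered learning. Mesbah and Verginis (2026) build a filter from a differential inclusion learned along one trajectory. All three methods store data.

Funnel control (Ilchmann et al., 2002) gives model-free guarantees under structural assumptions. Lanza et al. (2025) connect it to CBFs when the input gain is sign definite. Lu et al. (2026) use extremum seeking for strict-feedback systems with unknown control direction. Here the input direction is unknown, varies with the state and may vanish.

Sweeping through candidate controllers goes back to Nussbaum (1983) and Mårtensson (1985). Placing a measured function in the phase of a periodic input, as Algorithm 1 does, is the device of Scheinker and Krstić (2014).

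### 5.2. Limits of Static Feedback

Time variation is known to overcome obstructions to static stabilization (Brockett, 1983; Coron, 1992) and to simultaneous stabilization (Khargonekar et al., 1985). Shakouri et al. (2026) show that robust stabilization of discrete-time linear systems can require nonlinear dynamic feedback. Kvalheim and Koditschek (2021) give topological necessary conditions for safety. These results concern existence. In our problem a static solution always exists, and we know of no earlier bounds on its optimal gain.

Our upper bound adapts nested dissection (George, 1973) and the midpoint recursion of Savitch (1970). The lower bounds borrow the comparison function from Hopf's maximum principle, the interval view of pathwidth (Robertson and Seymour, 1983), and Cartesian trees (Vuillemin, 1980).

## 6. Conclusion

A known CBF with a margin suffices for safety without any learning. For a static feedback, the necessary gain is polynomial, quasi-polynomial or exponential, depending on the numbers of states and inputs. A periodic feedback needs only polynomial gain in all cases.

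## References

- Ames, Xu, Grizzle, Tabuada (2017). Control barrier function based quadratic programs for safety critical systems. *IEEE TAC*.
- Brockett (1983). Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*.
- Capone, Cosner, Ames, Hirche (2025). Learning safe control via on-the-fly bandit exploration. *ICML*; arXiv:2506.10279.
- Coron (1992). Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems*.
- George (1973). Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*
- Ilchmann, Ryan, Sangwin (2002). Tracking with prescribed transient behaviour. *ESAIM: COCV*.
- Khargonekar, Poolla, Tannenbaum (1985). Robust control of linear time-invariant plants using periodic compensation. *IEEE TAC*.
- Kvalheim, Koditschek (2021). Necessary conditions for feedback stabilization and safety. arXiv:2106.00215.
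- Lanza, Köhler, Dennstädt, Berger, Worthmann (2025). A model-free approach to control barrier functions using funnel control. arXiv:2505.17887.
- Lederer, Begzadić, Hirche, Cortés, Herbert (2024). Safe barrier-constrained control of uncertain systems via event-triggered learning. arXiv:2408.16144.
- Lu, Lyu, Mo, Hong, Yu (2026). Extremum seeking nonovershooting control of strict-feedback systems under unknown control direction. arXiv:2601.09998.
- Mårtensson (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems Control Lett.*
- Mesbah, Verginis (2026). Differential-inclusion-robust control barrier functions for safe control with on-the-fly learning. arXiv:2612.28358.
- Meyer (1992). *Wavelets and Operators*. Cambridge University Press.
- Nussbaum (1983). Some remarks on a conjecture in parameter adaptive control. *Systems Control Lett.*
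- Robertson, Seymour (1983). Graph minors I: Excluding a forest. *J. Combin. Theory B*.
- Savitch (1970). Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.*
- Scheinker, Krstić (2014). Extremum seeking with bounded update rates. *Systems Control Lett.*
- Shakouri, Heidema, van Waarde (2026). Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010.
- Vuillemin (1980). A unifying look at data structures. *Commun. ACM*.
- Wendland (2005). *Scattered Data Approximation*. Cambridge University Press.
- Whitehead (1940). On $C^1$-complexes. *Ann. of Math.*

## Appendix A. Proof of Theorem 3.1

We first construct $\kappa$. Put $\delta=\sqrt{\epsilon/(4L)}$. For $m\ge2$, a maximal $\delta$-separated subset of the sphere has $O(\delta^{1-m})$ points. Joining points at distance at most $2\delta$ gives a connected graph. Let $\kappa$ tour a spanning tree at constant speed. For $m=1$, let it move back and forth between $\pm1$. Then $\operatorname{Lip}\kappa=O(1+\epsilon^{1-m/2})$. Since $v\tau\asymp\epsilon^2$, the gain bound follows.

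For a unit vector $u$ and $b\neq0$, we have $|b|-b^\top u=\frac12|b|\,\big|u-b/|b|\big|^2$. Hence, whenever $0\le h(x)\le r_1$,
$$\max_\phi\dot h(x,\kappa(\phi))\ge\epsilon-\epsilon/8-L\delta^2/2=3\epsilon/4.\tag{2}$$

During a time interval of length $\tau$, the value $h(x(t))$ changes by at most $r_1/4$. For fixed $u$, the value $\dot h(x(t),u)$ changes by at most $\epsilon/4$. It therefore suffices to show that $h(x(t_0))\ge r_1/2$ implies $h(x(t_0+\tau))\ge r_1/2$.

This is clear if $h(x(t_0))\ge3r_1/4$. Otherwise $r_1/4\le h\le r_1$ throughout $[t_0,t_0+\tau]$. By (2), some $\phi$ satisfies $\dot h(x(t),\kappa(\phi))\ge\epsilon/2$ on this interval. Shift $\phi$ by an integer so that
$$w(t)=h(x(t))-vt-v\tau\phi$$
satisfies $w(t_0)\in(0,v\tau]$. At a zero of $w$ the applied input is $\kappa(\phi)$, so $\dot w\ge\epsilon/4$ there. Thus $w$ has no first zero in the interval, and
$$h(x(t_0+\tau))-h(x(t_0))=w(t_0+\tau)-w(t_0)+v\tau>0.\qquad\blacksquare$$

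## Appendix B. Proof of the Upper Bounds in Theorem 3.2

We first reduce safety to an approximation problem on $\Sigma$. We then solve that problem directly in the polynomial cases, and by dissection in the others.

Let $p$ be the nearest-point projection onto $\Sigma$. The map $x\mapsto(y,s)=(p(x),h(x))$ gives smooth coordinates near $\Sigma$. Distances on $\Sigma$ are geodesic.

### Safety from a Stack of Surfaces

Call $u$ *good* at $y\in\Sigma$ if $\dot h(y,u)\ge\epsilon/2$. The map $\Pi(v)=v/\max\{|v|,\epsilon/4\}$ is $(4/\epsilon)$-Lipschitz and satisfies $v^\top\Pi(v)\ge|v|-\epsilon/4$. Since $a+|b|\ge\epsilon$ on $\Sigma$,
$$|v-b(y)|\le\epsilon/8\quad\Longrightarrow\quad\Pi(v)\text{ is good at }y.\tag{3}$$

**Definition B.1.** A *stack of size* $S\ge1$ for $\mathcal F'\subset\mathcal F_\epsilon$ is an $S$-Lipschitz map $P:\Sigma\times[0,1]\to\mathcal U$ with the following property. Every system in $\mathcal F'$ admits an $S$-Lipschitz $\sigma:\Sigma\to[0,1]$ such that $P(y,\sigma(y))$ is good at every $y$.

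Stacks of size $S$ for $N$ families *merge* into a stack of size $O(NS)$ for their union. To see this, rescale them to intervals of length $1/(2N)$ separated by gaps of the same length, and interpolate linearly across the gaps.

**Lemma B.2.** A stack of size $S$ for $\mathcal F_\epsilon$ yields a universal feedback with gain $O(S^2/\epsilon)$ that equals $\pi_{\rm nom}$ on $\{h\ge r\}$.

*Proof.* Put $\eta=c\epsilon/S$ with $c$ small, so that $3\eta\le r$. On $\{h\le2\eta\}$ set
$$\pi(x)=P\big(p(x),\operatorname{clip}(h(x)/\eta-1)\big).$$
Interpolate linearly to $\pi_{\rm nom}$ over $2\eta\le h\le3\eta$, and use $\pi_{\rm nom}$ beyond. The gain is $O(S/\eta)$.

Fix a system and its function $\sigma$. Near $\Sigma$ define $w=h-\eta(1+\sigma\circ p)$, which is positive where $h>2\eta$. Where $w=0$, the input is good at $p(x)$ and $|x-p(x)|\le C\eta$. So $\dot h>\epsilon/4$ at and near such points. Also $|\frac d{dt}\eta\sigma(p(x(t)))|\le C\eta S\le\epsilon/8$ for almost every $t$.

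Thus the absolutely continuous function $w(x(t))$ increases near each of its zeros, and it has no first zero. Hence $h(x(t))>\eta$ for all $t$. $\blacksquare$

### The Polynomial Cases

For $m=1$, take $P(y,s)=2s-1$ and $\sigma=(1+\Pi(b))/2$. By (3), this is a stack of size $O(1/\epsilon)$.

For $n=m=2$, each component of $\Sigma$ is a circle and can be treated separately. Parametrize it by an angle $\vartheta$. Place $O(1/\epsilon)$ equally spaced nodes $y_j$ so that $b$ varies by at most $\epsilon/8$ between neighbors. Choose unit vectors $u_j$ with $b(y_j)^\top u_j=|b(y_j)|$, and join consecutive ones along a shortest arc of the unit circle. For $u$ on this arc,
$$b(y_j)^\top u\ge b(y_j)^\top u_{j+1}\ge|b(y_{j+1})|-\epsilon/8 .$$
So $b(y)^\top u\ge|b(y)|-3\epsilon/8$ for $y$ between the nodes, and $u$ is good at $y$.

Identify $\mathbb R^2$ with $\mathbb C$. The resulting selection has the form $e^{i(k\vartheta+\varphi(\vartheta))}$, where $k\in\mathbb Z$, the function $\varphi$ is periodic, and $|k|,|\varphi|,\operatorname{Lip}\varphi\le R=O(1/\epsilon)$. Therefore $P_k(\vartheta,s)=e^{i(k\vartheta+R(2s-1))}$ is a stack for the systems with winding number $k$. Merging over $|k|\le R$ gives a stack of size $O(\epsilon^{-2})$.

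### Dissecting the Boundary

Put $\rho=\epsilon/(64L)$. Let $\emptyset=Z_{-1}\subset Z_0\subset\dots\subset Z_J$ be closed subsets of $\Sigma$, with every point of $\Sigma$ within $\rho$ of $Z_J$. A *cell of level $j$* is a component $Q$ of $\Sigma\setminus Z_{j-1}$. Its *seam* is $\overline Q\cap Z_j$.

**Lemma B.3.** Suppose that, for each $0\le j\le J$ and each cell of level $j$, the family $\mathcal F'$ splits into at most $N_j$ groups within which the functions $b$ differ by at most $\epsilon/16$ on the seam. Then $\mathcal F'$ has a stack of size $C\epsilon^{-2}\prod_{j=0}^J(4N_j)$.

*Proof.* We store the group numbers in successive digits of the height. Set $\eta_{-1}=1$ and $\eta_j=\eta_{j-1}/(4N_j)$. With $\operatorname{dist}(\cdot,\emptyset)=\infty$, define
$$\phi_j=\operatorname{clip}\big(\operatorname{dist}(\cdot,Z_{j-1})/\rho\big),\qquad\chi_j=\operatorname{clip}\big(2-\operatorname{dist}(\cdot,Z_j)/\rho\big),\qquad\psi_j=\chi_j-\chi_{j-1}.$$
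The functions $\psi_0,\dots,\psi_J$ form a partition of unity. If $\psi_j(y)>0$, then $\phi_0(y)=\dots=\phi_j(y)=1$, and $y$ is within $2\rho$ of the seam of its level-$j$ cell. The second claim holds because a shortest path to $Z_j$ stays in that cell until its endpoint.

For each cell $Q$ of level $j$, number the groups $0,\dots,N_j-1$. Let $b_{Q,k}$ be the function $b$ of one member of group $k$, or zero if the group is empty. For $y\in Q$, define an $\eta_{j-1}$-periodic function $D_j(y,\cdot)$ by
$$D_j(y,s)=b_{Q,k}(y)\qquad\text{for }s\in[k\eta_j,(k+\tfrac12)\eta_j],\quad0\le k<N_j,$$
with linear interpolation in the gaps. Put $P=\Pi\big(\sum_j\psi_jD_j\big)$. Since $\psi_j$ vanishes near the boundaries of the level-$j$ cells, $\operatorname{Lip}P\le C\epsilon^{-2}/\eta_J$.

Given a system, let $k_j(y)$ be its group number for the level-$j$ cell containing $y$, with $k_j=0$ on $Z_{j-1}$. Define
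$$\sigma=\sum_j\eta_j\phi_jk_j .$$
We have $\sum_{i>j}\eta_iN_i\le\eta_j/3$, and $\phi_j$ vanishes wherever $k_j$ jumps. Hence $\sigma$ takes values in $[0,1/3]$ and is $(1/\rho)$-Lipschitz.

If $\psi_j(y)>0$, then $\sigma(y)$ lies in $[k_j\eta_j,(k_j+\frac13)\eta_j]$ modulo $\eta_{j-1}$. So $D_j(y,\sigma(y))=b_{Q,k_j}(y)$, which is within $\epsilon/16+4L\rho=\epsilon/8$ of $b(y)$. Average with the weights $\psi_j(y)$ and apply (3). $\blacksquare$

Fix a smooth triangulation of $\Sigma$ (Whitehead, 1940), and identify each top-dimensional simplex with $[0,1]^d$ by a bi-Lipschitz map. Let $Y_j$ be the union of the boundaries of all dyadic cubes of side $2^{-j}$. It is $C2^{-j}$-dense, so $J=O(\log(1/\epsilon))$ levels suffice.

**The case $n=2$.** Take $Z_j=Y_j$. Each seam has $O(1)$ points, so rounding $b$ at those points gives $N_j\le\epsilon^{-C}$. Lemmas B.2 and B.3 yield $\log G(\epsilon)=O(\log^2(1/\epsilon))$.

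### Counting the Dynamics on a Seam

Now let $d\ge2$ and $K=\epsilon^{-2/(2\nu+d)}$. A system may concentrate its norm near a fixed seam, so we shift the dissection to suit the system.

**Lemma B.4.** The family $\mathcal F_\epsilon$ has a stack of size $\exp O(K^{d-1})$.

*Proof. Step 1: quantization.* After multiplication by a fixed cutoff equal to $1$ on $\mathcal C$, the function $b$ is bounded in $H^{\nu+n/2}$. We use the characterization of Sobolev spaces by sufficiently smooth, compactly supported wavelets (Meyer, 1992). It gives a uniformly convergent expansion
$$b=\sum_{k\ge0}\sum_{\lambda\in\Lambda_k}c_\lambda e_\lambda,\qquad\sum_{\lambda\in\Lambda_k}c_\lambda^2\le C2^{-2\nu k}.$$
Here $|e_\lambda|\le C$, the supports at level $k$ have diameter at most $C2^{-k}$, and a ball of radius $2^{-k}$ meets at most $C$ of them.

Choose $k_0$ with $2^{k_0}\asymp K$, and put $t_k=c\epsilon2^{-\nu|k-k_0|/2}$. Let $w_\lambda$ be $c_\lambda/t_k$ rounded toward zero to an integer. Suppose two systems share $w_\lambda$ for all wavelets whose supports meet a given set. Then their functions $b$ differ on that set by at most $C\sum_kt_k\le\epsilon/16$, for small $c$.

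Using $|w_\lambda|\le w_\lambda^2$ and $\epsilon^{-2}=K^{2\nu+d}$, we get
$$\sum_{\lambda\in\Lambda_k}|w_\lambda|\le A_k:=\begin{cases}CK^d2^{-\nu(k-k_0)},&k\ge k_0,\\ CK^d2^{3\nu(k_0-k)},&k<k_0.\end{cases}$$
In particular, all $w_\lambda$ vanish beyond a level $k_1=O(\log K)$.

*Step 2: shifting.* For $z$ in a small fixed ball of $\mathbb R^n$, the maps $T_z(y)=p(y+z)$ are uniformly bi-Lipschitz diffeomorphisms of $\Sigma$. Put $Z_j=T_z^{-1}(Y_j)$. Each level-$j$ seam then meets at most $M_{jk}=\lceil C(1+2^{k-j})^{d-1}\rceil$ supports of level $k$.

If $z$ is uniform in the ball, then $T_z(y)$ has bounded density on $\Sigma$ for each $y$. The $C2^{-k}$-neighborhood of $Y_j$ has area $O(2^{j-k})$. Hence a given level-$k$ support meets $Z_j$ with probability $O(2^{j-k})$. For $k\le k_1$ this remains true after rounding $z$ to a grid of mesh $2^{-k_1}$, because $T_z$ moves by $O(2^{-k_1})$. We use this rounded shift, which has $K^{O(1)}$ values.

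Let $E_{jk}$ be the sum of $|w_\lambda|$ over the level-$k$ supports meeting $Z_j$. For each system, $\mathbb E\,E_{jk}\le C2^{j-k}A_k$.

*Step 3: counting.* There are at most $\binom{2M+E}{E}$ vectors in $\mathbb Z^M$ with $\ell_1$-norm at most $E$. Put $H_{jk}=\log\binom{2M_{jk}+E_{jk}}{E_{jk}}$. We claim that
$$\mathbb E\sum_{j\le J,\ k\le k_1}H_{jk}\le CK^{d-1}.\tag{4}$$
The terms with $j>k$ have $M_{jk}=O(1)$ and contribute $O(\log^3K)$ in total.

For the others, use the following inequality, valid for $0<\theta<1$:
$$\log\tbinom{x+y}{x}\le x\log(1+y/x)+y\log(1+x/y)\le C_\theta x^{1-\theta}y^\theta .$$
With $i=k-j\in[0,k]$, Jensen's inequality gives
$$\mathbb E\,H_{jk}\le C_\theta\,2^{i(d-1-d\theta)}A_k^\theta .$$

For $k\ge k_0$, use one fixed $\theta<(d-1)/d$ when $2^{id}\le A_k$, and one fixed $\theta>(d-1)/d$ otherwise. The two geometric sums over $i$ total $O(A_k^{(d-1)/d})$. Summing over $k\ge k_0$ gives $O(K^{d-1})$.

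For $k<k_0$, fix $\theta$ with $\gamma:=d-1-(d+3\nu)\theta>0$. The sum over $i\le k$ is $O(K^{d-1}2^{-\gamma(k_0-k)})$. Summing over $k$ proves (4).

*Step 4: merging.* Assign to each system a shift for which the sum in (4) is at most $CK^{d-1}$. Sort the systems into families by this shift and the table $(E_{jk})$. There are $\exp O(\log^3K)$ families. By Step 1, Lemma B.3 applies to each with $\log N_j=\sum_kH_{jk}$. Merging the resulting stacks proves the lemma. $\blacksquare$

Since $K^{d-1}=\epsilon^{-2(n-2)/(2\nu+n-1)}$, Lemma B.2 completes the upper bounds.

## Appendix C. Proof of the Lower Bounds in Theorem 3.2

Fix a universal static feedback $\pi$ with gain $G$. We first show that it contains a continuous surface for each system in a large family. We then count how many distinct heights these surfaces need.

Let $\zeta:\mathbb R\to[0,1]$ be a fixed smooth cutoff with small support, equal to $1$ near $0$. In the coordinates $(y,s)$, put $V=\zeta(s)\partial_s$, and extend it by zero.

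The two systems $\dot x=\epsilon V(x)(\pm3u_1-2)$ belong to $\mathcal F_\epsilon$. Their trajectories keep $y$ constant. Each segment $\{y\}\times[0,r]$ must therefore contain a point with $\pi_1\ge2/3$ and a point with $\pi_1\le-2/3$. Thus $G\ge c/\epsilon$, which settles the first case of the theorem.

### Safety Forces a Surface

Fix a smooth chart of $\Sigma$ whose coordinates range over a neighborhood of $\overline D$, where $D=(-1,2)^d$. A *pattern of scale* $K\ge1$ is a map $\beta:D\to\mathbb R^m$ with compact support such that $\beta$ and $|\beta|$ are smooth, with $k$-th derivatives bounded by $C_kK^k$ for all $k\ge0$. For $M\ge1$, associate with it the system
$$\dot x=\epsilon V(x)\Big[1+M\zeta(Ks)\big(\beta(y)^\top u-|\beta(y)|\big)\Big].\tag{5}$$
Here $\max_u\dot h=\epsilon\zeta(h)$ on $\mathcal C$, so Assumption 2.2 holds for small $\epsilon$.

The terms involving $\beta$ are supported in a set of volume $O(1/K)$. Their $H^k$ norms are therefore $O(\epsilon MK^{k-1/2})$ for integers $k\ge0$, and by interpolation for all real $k\ge0$. Suppose that
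$$\epsilon MK^{\nu+d/2}\le c\tag{6}$$
with $c$ small. Then (5) satisfies Assumption 2.3 with $B/2$ in place of $B$, and $\zeta(s)=\zeta(Ks)=1$ for $0\le s\le2r$.

**Lemma C.1.** Under (6), every pattern admits a continuous $\sigma:D\to[0,r]$ such that
$$|\pi(y,\sigma(y))-\beta(y)|\le2/\sqrt M\qquad\text{wherever }|\beta(y)|=1 .$$

*Proof.* Work in the slab $\mathcal S=D\times[0,2r)$ with its relative topology. The closed loop of (5) is $\dot y=0$, $\dot s=F(y,s)$, where
$$F=\epsilon\big[1+M(\beta^\top\pi-|\beta|)\big].$$
It suffices to find $\sigma$ with $F(y,\sigma(y))\ge-\epsilon$. Indeed, where $|\beta|=1$ this gives $|\pi-\beta|^2\le2-2\beta^\top\pi\le4/M$.

The idea is that a small tangential drift can steer the state through any hole in $\mathcal Z=\{F\ge0\}\subset\mathcal S$. Call a finite sum $\Psi=\sum_j\phi_j(y)\chi_j(s)$ a *potential* if:

- Each $\phi_j\ge0$ is smooth and has compact support in $D$.
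- Each $\chi_j$ is smooth and nonincreasing, equal to $1$ below $s_j$ and to $0$ above $s_j'$, where $0\le s_j<s_j'<2r$.
- $F<0$ on each box $\operatorname{supp}\phi_j\times[s_j,s_j']$.
- $\Delta_y\Psi>0$ at every point of $\mathcal Z$ where $\Psi>0$.

Let $\mathcal E\subset\mathcal S$ be the set where some potential is positive. It is open, and lowering $s$ within $\mathcal S$ keeps a point in $\mathcal E$.

*Step 1: $\mathcal E\subset\{s\le r\}$.* Suppose not. Then some potential satisfies $\Psi>2\psi$, for a constant $\psi>0$, on a nonempty open set $O\subset\{s>r\}$.

Near each point of $\mathcal Z$, the function $\Psi$ equals one of the finitely many functions $\Psi_I(y)=\sum_{j\in I}\phi_j(y)$. By Sard's theorem, choose $v\in\mathbb R^d$ such that all $\Psi_I+v^\top y$ have only nondegenerate critical points and $|v^\top y|\le\psi/2$ on $D$. These functions have finitely many critical points in $\overline D$. Put $\Phi=\Psi+v^\top y$.

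Add the tangential field $\mu\nabla_y\Phi$ to the drift of (5), with a smooth cutoff outside $\overline{\mathcal S}$. This does not change $\dot h$. For small $\mu>0$ the new system belongs to $\mathcal F_\epsilon$. In $\mathcal S$ its closed loop satisfies
$$\dot y=\mu\nabla_y\Phi,\qquad\dot s=F,\qquad\dot\Phi=\mu|\nabla_y\Phi|^2+F\,\partial_s\Psi\ge\mu|\nabla_y\Phi|^2 .$$

A trajectory from $O$ keeps $s\ge0$, because $\pi$ is universal. It therefore stays in the compact set $\mathcal S\cap\{\Psi\ge\psi\}$. Its limit set $\Omega$ is compact, connected and invariant, and $\nabla_y\Phi=0$ on $\Omega$ by LaSalle's principle.

Each orbit in $\Omega$ thus has constant $y$ and converges to a zero of $F$. Its $y$-coordinate is then a critical point of some $\Psi_I+v^\top y$. By connectedness, $\Omega$ is a point or a vertical segment over a single $y^*$.

Moreover, $F=0$ on $\Omega$. For a point, this follows from invariance. For a segment, the trajectory crosses each interior height in both directions at arbitrarily late times, which forces $F=0$ there.

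So the connected set $\Omega$ avoids all the boxes, and $\Psi=\Psi_I$ near $\Omega$ for a single $I$. Eventually $y(t)$ follows the gradient flow of $\Psi_I+v^\top y$ and converges to $y^*$. The Hessian at $y^*$ is nondegenerate and has positive trace. Hence the stable manifold of $y^*$ has dimension less than $d$.

There are finitely many such stable manifolds, and their union $\mathcal N$ is a null set. Every trajectory from $O$ lies in $\mathcal N\times[0,2r]$ at some integer time. The closed-loop flow maps are bi-Lipschitz, so $O$ is a null set. This is a contradiction.

*Step 2: if $z=(y_0,s_0)\in\mathcal S$ has $F(z)<0$, and either $s_0=0$ or $z\in\overline{\mathcal E}$, then $z\in\mathcal E$.* Choose $\delta>0$ so that the set
$$\{|y-y_0|\le3\delta,\ |s-s_0|\le2\delta,\ s\ge0\}$$
lies in $\mathcal S\cap\{F<0\}$. Let $\chi$ fall from $1$ to $0$ on $[s_0+\delta,s_0+2\delta]$. For $|y'-y_0|<\delta$, put
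$$\phi(y)=\exp\big(-\lambda/(4\delta^2-|y-y'|^2)\big)\quad\text{for }|y-y'|<2\delta,$$
and $\phi=0$ elsewhere. Then $\phi\chi$ is positive at $z$. Every point of $\mathcal Z$ where it is positive has $s<s_0-2\delta$. If $s_0=0$ there is no such point, so $\phi\chi$ is a potential.

Otherwise, choose $(y',s')\in\mathcal E$ within $\delta$ of $z$. Some potential $\Psi'$ is then positive on a cylinder $T=\{|y-y'|\le\delta'\}\times[0,s']$ with $0<\delta'<\delta$. Direct differentiation shows that $\Delta\phi>0$ on $\delta'\le|y-y'|<2\delta$ for large $\lambda$.

On $\mathcal Z\setminus T$, each of $\Psi'$ and $\phi\chi$ has positive $y$-Laplacian where it is positive. Each has nonnegative $y$-Laplacian at its zeros, since these are minima. On the compact set $\mathcal Z\cap T$, the function $\Delta_y\Psi'$ is bounded below by a positive constant. So $\Psi'+t\phi\chi$ is a potential for small $t>0$, and it is positive at $z$.

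*Step 3: the surface.* For large $R$, define
$$\sigma(y)=\max\Big\{0,\ \sup_{(y',s')\in\mathcal E}\big(s'-R|y-y'|\big)\Big\}.$$
This function is Lipschitz, and it takes values in $[0,r]$ by Step 1. Since $\mathcal E$ is open, $(y,\sigma(y))\notin\mathcal E$.

If $\sigma(y)=0$, Step 2 gives $F(y,0)\ge0$. Otherwise, take $(y',s')\in\mathcal E$ nearly attaining the supremum. The point $(y',\min\{s',\sigma(y)\})$ lies in $\mathcal E$ and is within $2r/R$ of $(y,\sigma(y))$. The segment between these two points meets $\overline{\mathcal E}\setminus\mathcal E$, where $F\ge0$ by Step 2. Uniform continuity of $F$ now gives $F(y,\sigma(y))\ge-\epsilon$ for large $R$. $\blacksquare$

### Ordering the Surfaces

Let $\mathcal L$ be a finite family of nonempty finite subsets of $D$, called *wires*. A *word* $\omega\in\{1,\dots,q\}^{\mathcal L}$ assigns a letter to each wire. Patterns $\beta_\omega$, one for each word, are *$\theta$-separated* if the following holds. Whenever $\omega_\ell\ne\omega'_\ell$, the wire $\ell$ is contained in a connected subset of $D$ on which
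$$|\beta_\omega|=|\beta_{\omega'}|=1,\qquad|\beta_\omega-\beta_{\omega'}|\ge\theta .$$

Take $M=64/\theta^2$, assume (6), and let $\sigma_\omega$ be given by Lemma C.1. At each $y$, sort the words by $\sigma_\omega(y)$, breaking ties arbitrarily. Let $\operatorname{rk}_y(\omega)\in\{1,\dots,q^{|\mathcal L|}\}$ be the position of $\omega$.

**Lemma C.2.** For each wire $\ell$, the set of positions splits into at most $W=1+CrG/\theta$ intervals, each labeled by a letter. For each word $\omega$, one of these intervals, denoted $I_\ell(\omega)$, has label $\omega_\ell$ and contains $\operatorname{rk}_y(\omega)$ for every $y\in\ell$.

*Proof.* Suppose $\omega_\ell\ne\omega'_\ell$. On the connected set above, the values of $\pi$ on the two surfaces differ by at least $\theta/2$. Hence $|\sigma_\omega-\sigma_{\omega'}|\ge c\theta/G$ there. By continuity, the two words have the same relative order at all points of $\ell$.

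At $y\in\ell$, cut the sorted list into maximal runs with a common letter on $\ell$. Two words with the same letter lie in different runs exactly when a word with another letter lies between them. So the runs and their order are determined by the comparisons between words with different letters, and they do not depend on $y\in\ell$. Take the intervals of positions occupied by the runs. Successive runs are separated in height by at least $c\theta/G$, and all heights lie in $[0,r]$. $\blacksquare$

### The Case $n\ge3$, $m\ge2$

Take an integer $K\ge2$ and the grid $X=\{1/K,\dots,1\}^d$. The wires are its $dK^{d-1}$ axis-parallel lines. Put $q=2^{12d}$ and $Q=q^d$. For a word $\omega$, encode the $d$ letters on the lines through $v\in X$ as one number $\xi_v\in\{0,\dots,Q-1\}$.

*The patterns.* We use the first two input coordinates, identified with $\mathbb C$. Lengths in this construction are measured in units of the grid spacing.

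Put a closed ball of radius $1/10$ around each grid point. Join the balls of each pair of neighbors $v,v'$ by $3Q^2$ disjoint segments parallel to $v'-v$, called *lanes*. Surround the lanes by thin tubes that are disjoint outside the balls of radius $1/4$. Use the same geometry for every edge in a given direction. Label the lanes of an edge by the triples $(j,j',k)$ with $0\le j,j'<Q$ and $k\in\{-1,0,1\}$.

Define a phase $\varphi_\omega$ modulo $1$ as follows. On the ball of radius $1/3$ around $v$, it equals $\xi_v/Q$. Along the tube labeled $(j,j',k)$, it moves from $\xi_v/Q$ to
$$\xi_{v'}/Q+k\cdot\mathbf 1\{(\xi_v,\xi_{v'})=(j,j')\}.$$
The interpolation uses one fixed smooth monotone profile, which varies only in the middle fifth of the edge.

Let $A\ge0$ be a smooth cutoff that equals $1$ on the small balls and the lanes, and is supported where the phase is defined. Its derivatives can be bounded independently of $K$ in grid units. Then $\beta_\omega=Ae^{2\pi i\varphi_\omega}$ is a pattern of scale $K$.

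These patterns are $(1/Q)$-separated. Suppose $\omega$ and $\tilde\omega$ differ on $\ell$, and let $v,v'$ be neighbors on $\ell$. Both $(\xi_v-\tilde\xi_v)/Q$ and $(\xi_{v'}-\tilde\xi_{v'})/Q$ are nonzero multiples of $1/Q$ in $(-1,1)$. Adding a suitable $k\in\{-1,0,1\}$ to the second puts both in the same component of $\mathbb R\setminus\mathbb Z$. Along the lane $(\xi_v,\xi_{v'},k)$, the phase difference then stays at distance at least $1/Q$ from $\mathbb Z$. These lanes and the small balls along $\ell$ form the required connected set.

*The count.* Fix $\omega$, and let $t$ be a median of the ranks $\operatorname{rk}_v(\omega)$, $v\in X$. Draw $v,v'\in X$ independently and uniformly. With probability at least $1/4$,
$$\operatorname{rk}_v(\omega)\le t\le\operatorname{rk}_{v'}(\omega).$$
Move from $v$ to $v'$ by changing the coordinates in order. Step $i$ uses a line that is uniform among the $K^{d-1}$ lines in direction $i$. On the event above, the ranks at the two ends of some step enclose $t$, so its line satisfies $t\in I_\ell(\omega)$. By a union bound, at least $K^{d-1}/4$ lines have this property.

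The largest left endpoint $t'$ of their intervals belongs to all of these intervals. Over all words, $t'$ takes at most $W|\mathcal L|$ values. Given $t'$ and the set of these lines, the labels determine the letters of $\omega$ on them. Counting words gives
$$1\le W\,|\mathcal L|\,2^{|\mathcal L|}\,q^{-K^{d-1}/4}=W\,|\mathcal L|\,2^{-2|\mathcal L|}.$$
Therefore $W\ge2^{dK^{d-1}}$.

Here $M=64Q^2$ is a constant, so (6) allows $K\asymp\epsilon^{-2/(2\nu+d)}$. Since $W=1+CrQG$, we obtain
$$\log G\ge c\,\epsilon^{-2(n-2)/(2\nu+n-1)}.$$

### The Case $n=2$, $m\ge3$

For an integer $k\ge2$, put $K=2^k-1$ and $q=2^kK(2K+3)$. The wires are the pairs $\{(i-1)/K,\,i/K\}$, indexed by $1\le i\le K$.

*The patterns.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,0]$, and supported in $(-5/4,1/4)$. Let $\mathbf e_0,\mathbf e_1$ be the standard basis of $\mathbb R^2$. Let $A\ge0$ be a fixed cutoff in $D$, equal to $1$ on $[0,1]$. Define
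$$\gamma_\omega(y)=\frac1{2q}\sum_{i=1}^K\omega_i\,\chi(Ky-i)\,\mathbf e_{i\bmod2},\qquad\beta_\omega=A\cdot\big(\gamma_\omega,\sqrt{1-|\gamma_\omega|^2},0,\dots,0\big).$$
Since $|\gamma_\omega|^2\le1/2$, these are patterns of scale $K$, uniformly in $q$. On $[(i-1)/K,i/K]$, the coordinate of $\gamma_\omega$ numbered $i\bmod2$ equals $\omega_i/(2q)$. The patterns are therefore $1/(2q)$-separated.

*The count.* Fix $\omega$ and write $I_i=I_i(\omega)$. Consecutive wires share a point, so $I_i\cap I_{i+1}\neq\emptyset$.

Start with $R_1=\{1,\dots,K\}$. Choose $i_t\in R_t$ to maximize $|I_{i_t}|$, and let $R_{t+1}$ be the larger of the two sides of $i_t$ in $R_t$. Then $|R_t|\ge2^{k-t+1}-1$, so we obtain $k$ distinct indices $i_1,\dots,i_k$.

Put $\lambda=|I_{i_{t+1}}|$. All indices strictly between $i_t$ and $i_{t+1}$ lie in $R_{t+1}$, so their intervals have length at most $\lambda$. Hence $I_{i_t}$ meets the $K\lambda$-neighborhood of $I_{i_{t+1}}$. It also has length at least $\lambda$. The intervals of one wire are disjoint, so given $i_t$ and $I_{i_{t+1}}$, there are at most $2K+3$ possibilities for $I_{i_t}$.

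Working backward from $I_{i_k}$, the sequence $(i_t,I_{i_t})_{t\le k}$ takes at most $WK^k(2K+3)^k$ values over all words. Each value fixes $k$ letters. Therefore
$$W\ge\Big(\frac q{K(2K+3)}\Big)^k=2^{k^2}.$$

Here $M=256q^2=2^{O(k)}$, so (6) allows $k\asymp\log(1/\epsilon)$. Since $W=1+CrqG$, we obtain $\log G\ge c\log^2(1/\epsilon)$. Together with Appendix B, this proves Theorem 3.2. $\blacksquare$
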